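# Consistency of Haar Scattering Pairings by Alternating Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Haar scattering network learns the geometry of a graph by pairing vertices so as to minimize an empirical total variation. For a stationary Gaussian process on a ring of $d$ vertices, Cheng, Chen and Mallat proved that this pairing only joins neighbors, with high probability, once the number of samples is of order $d\log d$. We give a short proof of their theorem, with the same constants. If an optimal pairing is not connected, then one of fewer than $d^3$ explicit alternating sums is nonnegative. Each sum has a negative mean, and a single tail bound applies to all of them. The same reduction also shows that order $d$ samples suffice.

*Keywords:* Haar scattering, unsupervised learning, pair matching, Gaussian concentration, graphs

## 1 Introduction

Haar scattering networks represent a signal through sums and absolute differences of paired coefficients [3, 4]. When signals live on an unknown graph, the pairs are learned from unlabeled examples by minimizing a total variation. The resulting representation reflects the graph if paired vertices are neighbors. The main statistical result of Cheng, Chen and Mallat [4, Theorem 3.2] guarantees this for Gaussian signals on a ring, with a training size nearly linear in the dimension $d$.

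The difficulty is that there are superexponentially many pairings. The proof in [4, Appendix B], which is the only one we know, sorts them by their number $m$ of non-neighbor pairs. It bounds the size of each class, assigns each class its own deviation threshold, and controls a reference pairing separately. It then sums a series in which a count $d^{2m}$ competes with a probability $e^{-cm^2}$.

Section 2 replaces all these steps by one averaging argument. An optimal pairing costs at most half as much as the whole ring. This inequality is a sum of contributions from arcs, so it holds on at least one arc, and the contribution of an arc is specified by three indices. Comparing a matching with half a cycle is familiar from Christofides' algorithm [5], and alternating paths are a classical tool of matching theory [2]. Alternating cycles also serve as witnesses of failure in the recovery of hidden Hamiltonian cycles [1] and planted matchings [6], where they are counted length by length. The witnesses used here contain only one non-neighbor pair, so there are fewer than $d^3$ in total.

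Section 3 derives the theorem from a union bound over these witnesses. As in [4], fluctuations are controlled by viewing costs as Lipschitz functions of Gaussian variables and applying the Maurey–Pisier inequality [7]. Appendix A recalls the standard proof of this inequality, so that the paper is self-contained. Appendix B uses the same witnesses to remove the factor $\log d$. It is not needed for the main theorem.

## 2 Optimal Pairings on a Ring

### 2.1 Pairings and hooks

Let $d\ge4$ be even. The vertices of the ring are the integers modulo $d$, and its edges are the pairs $\{n,n+1\}$. Any other pair of distinct vertices is a *chord*. A *pairing* $\tau$ is a partition of the vertices into pairs, and $\tau(n)$ denotes the partner of $n$. It is *connected* if it contains no chord. Given symmetric real weights $w(a,b)$, its cost is

$$
F(\tau)=\sum_{\{a,b\}\in\tau}w(a,b)=\frac12\sum_n w(n,\tau(n)).
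$$

A minimizer may be disconnected even when every edge is cheaper than every chord. For $d=6$, give weight $0$ to $\{1,2\}$ and $\{4,5\}$, weight $1$ to the other edges, and weight $3/2$ to all chords. Both connected pairings cost $2$, whereas $\{0,3\},\{1,2\},\{4,5\}$ costs $3/2$. We therefore compare a chord with a whole arc.

A *hook* $h=(p,u,\ell)$ consists of an arc $u,u+1,\dots,u+\ell$ of odd length $\ell<d$, and of a chord $\{u,p\}$ such that $p$ is not an interior vertex of the arc. Its alternating sum is

$$
T_h=\sum_{k=0}^{\ell-1}(-1)^k\,w(u+k,u+k+1)\;-\;w(u,p). \tag{1}
$$

There are fewer than $d^3$ hooks. Each is a simple path, or a cycle if $p=u+\ell$, so every vertex appears in at most two terms of (1).

### 2.2 Reduction to a single arc

Hooks detect every failure of connectivity, whatever the weights.

**Lemma 2.1.** *If some minimizer of $F$ is not connected, then $T_h\ge0$ for some hook $h$.*

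*Proof.* Let $\tau$ be such a minimizer. The edges of the ring split into two pairings, each of cost at least $F(\tau)$. Hence

$$
\sum_n\Big(w(n,n+1)-w(n,\tau(n))\Big)\ \ge\ 0. \tag{2}
$$

Mark the endpoints of all chords of $\tau$. There are at least two marked vertices. They cut the ring into intervals $\{u,\dots,u+\ell-1\}$, where $u$ and $u+\ell$ are consecutive marked vertices and $1\le\ell<d$. Choose an interval whose contribution to (2) is nonnegative.

An unmarked vertex is paired with an unmarked neighbor. The vertices strictly between $u$ and $u+\ell$, if any, must therefore form the pairs

$$
\{u+1,u+2\},\ \{u+3,u+4\},\ \dots,\ \{u+\ell-2,u+\ell-1\}.
$$

Thus $\ell$ is odd, and $h=(\tau(u),u,\ell)$ is a hook because $\tau(u)$ is marked. The contribution of the interval adds each edge of the arc once, subtracts each of the displayed pairs twice, and subtracts $w(u,\tau(u))$. It is equal to $T_h$. $\square$

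## 3 Learning Connectivity from Gaussian Samples

### 3.1 Variation minimization and correlation gap

Let $x_1,\dots,x_N$ be independent copies of a stationary Gaussian vector on the ring. It has a constant mean and a covariance $\Sigma(a,b)=\rho(a-b)$, possibly singular, with $\rho(0)>0$. We use the weights

$$
w(a,b)=\frac1N\sum_{i=1}^N|x_i(a)-x_i(b)|,
$$

so that $NF(\tau)$ is the empirical total variation of [4]. Let $\bar\rho=\max_{2\le n\le d/2}\rho(n)$ be the largest covariance across a chord. The process has a *positive correlation gap* if $\rho(1)>\bar\rho$, and this gap is measured by

$$
\Delta=\left(\sqrt{1-\frac{\bar\rho}{\rho(0)}}-\sqrt{1-\frac{\rho(1)}{\rho(0)}}\right)^2 .
$$

**Theorem 3.1** (Cheng, Chen and Mallat). *Suppose that the correlation gap is positive, and let $0<\epsilon<1$. If*

$$
N>\frac{\pi^3\,\|\Sigma\|_{op}}{2\,\rho(0)\,\Delta}\;d\,\big(3\log d-\log\epsilon\big), \tag{3}
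$$

*then, with probability larger than $1-\epsilon$, every pairing which minimizes the empirical total variation is connected.*

This statement makes explicit two conventions used in the proof of [4]. First, the hypothesis written there as $\Delta>0$ refers to the sign of the difference before squaring, since otherwise chords could be cheaper than edges on average. Second, that proof takes $\rho(0)=1$, in which case (3) is exactly the bound of [4]. A normalization is necessary because rescaling the samples changes $\|\Sigma\|_{op}$ but neither $\Delta$ nor the minimizers.

### 3.2 Concentration of alternating sums

We use Gaussian concentration with the same constant $2/\pi^2$ as [4].

**Proposition 3.1** (Maurey and Pisier [7]). *If $z$ is a standard Gaussian vector and $f$ is $L$-Lipschitz for the Euclidean norm, then for all $t>0$*

$$
\mathbf{Pr}\big[f(z)-\mathbb Ef(z)\ge t\big]\le\exp\Big(-\frac{2t^2}{\pi^2L^2}\Big).
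$$

By Lemma 2.1, it only remains to bound the mean and the Lipschitz constant of one alternating sum.

*Proof of Theorem 3.1.* Subtracting the mean and rescaling, we may suppose that $\rho(0)=1$ and $x_i=\Sigma^{1/2}z_i$, where $z=(z_1,\dots,z_N)$ is standard Gaussian in $\mathbb R^{Nd}$. Fix a hook $h=(p,u,\ell)$.

The difference $x_i(a)-x_i(b)$ is a centered Gaussian of variance $2(1-\rho(a-b))$, so $\mathbb Ew(a,b)=2\sqrt{(1-\rho(a-b))/\pi}$. All edges thus have the same mean weight. Since $\ell$ is odd, all but one of these means cancel in (1):

$$
\mathbb ET_h=\frac2{\sqrt\pi}\Big(\sqrt{1-\rho(1)}-\sqrt{1-\rho(u-p)}\Big)\le-\gamma,
\qquad \gamma=2\sqrt{\Delta/\pi}. \tag{4}
$$

Every vertex appears in at most two terms of (1). Writing $x_i'=\Sigma^{1/2}z_i'$, the triangle and Cauchy–Schwarz inequalities give

$$
|T_h(z)-T_h(z')|\le\frac2N\sum_{i=1}^N\sum_n|x_i(n)-x_i'(n)|\le L\,\|z-z'\|,
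\qquad L=2\sqrt{\frac{d\,\|\Sigma\|_{op}}N}. \tag{5}
$$

Proposition 3.1 and (3) now imply

$$
\mathbf{Pr}[T_h\ge0]\le\exp\Big(-\frac{2\gamma^2}{\pi^2L^2}\Big)
=\exp\Big(-\frac{2\Delta N}{\pi^3 d\,\|\Sigma\|_{op}}\Big)<\frac{\epsilon}{d^3}.
$$

There are fewer than $d^3$ hooks, so all the $T_h$ are negative with probability larger than $1-\epsilon$. By Lemma 2.1, every minimizer is then connected. $\square$

### 3.3 Linear training size

The term $3\log d$ in (3) comes from the three indices of a hook. Appendix B of [4] suggests that the order $d\log d$ is tight. However, overlapping arcs share most of their terms, which allows one to remove the logarithm at the price of a larger constant. This agrees with the nearly linear growth observed numerically in [4].

**Theorem 3.2.** *Theorem 3.1 remains valid if (3) is replaced by*

$$
N>\frac{512\,\pi^3\,\|\Sigma\|_{op}}{\rho(0)\,\Delta}\;d\,\big(6-\log\epsilon\big). \tag{6}
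$$

Appendix B below proves this by applying Kolmogorov's dyadic chaining argument to the sums (1).

## Appendix A. Proof of Proposition 3.1

This is the rotation argument of Maurey and Pisier [7]. Suppose first that $f$ is smooth, so that $\|\nabla f\|\le L$. Let $z'$ be an independent copy of $z$. For each $\theta$, the vectors $z_\theta=z\sin\theta+z'\cos\theta$ and $\dot z_\theta=z\cos\theta-z'\sin\theta$ are independent and standard Gaussian. Moreover,

$$
f(z)-f(z')=\int_0^{\pi/2}\langle\nabla f(z_\theta),\dot z_\theta\rangle\,d\theta .
$$

For $\lambda>0$, we apply Jensen's inequality in $z'$ and in $\theta$, and then integrate over $\dot z_\theta$:

$$
\mathbb Ee^{\lambda(f(z)-\mathbb Ef(z))}\le\mathbb Ee^{\lambda(f(z)-f(z'))}
\le\frac2\pi\int_0^{\pi/2}\mathbb Ee^{\frac{\pi\lambda}2\langle\nabla f(z_\theta),\dot z_\theta\rangle}\,d\theta
\le e^{\pi^2\lambda^2L^2/8}.
$$

By mollification, any $L$-Lipschitz function is a uniform limit of smooth $L$-Lipschitz functions, so the resulting bound holds without smoothness. Markov's inequality with $\lambda=4t/(\pi^2L^2)$ gives the proposition. $\square$

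## Appendix B. Proof of Theorem 3.2

We keep the normalization and the constants $\gamma$ and $L$ of Section 3.2. Set $\tilde w=w-\mathbb Ew$ and $t=\gamma/32$. Condition (6) reads

$$
A:=\frac{2t^2}{\pi^2L^2}>6-\log\epsilon .
$$

A *block of size $1$* is a variable $\tilde w(a,b)$ with $a\ne b$. For $s=2^j$ with $2\le s\le d$, a *block of size $s$* is a sum $\sum_{n\in I}(-1)^n\tilde w(n,n+1)$ over a dyadic interval $I=\{ks,\dots,(k+1)s-1\}\subset\{0,\dots,d-1\}$.

Write $r=d/s\ge1$. There are at most $r^2$ blocks of size $s$. For any vector $y$ we have $|y(a)|+|y(b)|\le2\|y\|$ and $\sum_{n\in I}(|y(n)|+|y(n+1)|)\le2\sqrt s\,\|y\|$. As in (5), a block $B$ of size $s$ is therefore an $Lr^{-1/2}$-Lipschitz function of $z$. Proposition 3.1, applied to $B$ and $-B$, gives

$$
\mathbf{Pr}\big[|B|\ge t\,r^{-1/4}\big]\le2e^{-A\sqrt r}\le2e^{-A}r^{-3},
$$

because $\sqrt r\ge1+\frac12\log r$ and $A\ge6$. In increasing order, the values of $r$ are at least $1,2,4,\dots$. Hence all blocks satisfy $|B|<t\,r^{-1/4}$, outside an event of probability at most $2e^{-A}\sum_r r^{-1}\le4e^{-A}<\epsilon$.

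Suppose that all these inequalities hold, and let $h=(p,u,\ell)$ be a hook. Modulo $d$, the indices $u,\dots,u+\ell-1$ form at most two intervals of $\{0,\dots,d-1\}$. Each interval is the disjoint union of its maximal dyadic subintervals, with at most two of each size. Since $d$ is even, reduction modulo $d$ preserves the alternation of signs. Including the chord, $T_h-\mathbb ET_h$ is thus a signed sum of at most five blocks of each size. It follows that

$$
T_h-\mathbb ET_h\le5t\sum_{k\ge0}2^{-k/4}<32\,t=\gamma .
$$

By (4), $T_h<0$ for every hook, and Lemma 2.1 shows that every minimizer is connected. $\square$
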